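\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\Z}{{\mathbb Z}}

\title{Only Logistic Noise Rules Out Persistent Hysteresis in the Ising Game on Periodic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noisy binary choice (Ising) game with asynchronous revisions is studied on undirected, unweighted graphs that are periodic in two dimensions. The noise may have any continuous, strictly increasing, symmetric distribution function. A dichotomy is proved at every positive interaction strength. If the log-odds of a choice at zero bias are linear in the sum of the neighbours' choices, then on every such graph all stationary states follow the sign of the external bias. In every other case there is a periodic graph, depending on the noise and the interaction strength, on which both conventions persist forever for a whole interval of biases. Thus logistic noise is the only noise that excludes this persistent hysteresis on all periodic graphs at all interaction strengths. For non-logistic noise of finite variance, two stationary states are also shown to coexist for an interval of biases on the triangular lattice with suitable periodic positive couplings.
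\end{abstract}

\section{Introduction}

When agents gain from acting like their neighbours, a population can settle on the worse of two conventions. A basic question in the theory of social interactions is whether such a state is permanent or merely slow to dissolve. Its standard setting is the Ising game, in which agents choose between $+1$ and $-1$ under the influence of a common bias $H$, their neighbours and private utility shocks \cite{BrD,BD}.

Leonidov, Savvateev and Semenov \cite{LSS} analysed this game for arbitrary noise on complete graphs and, in the annealed approximation, on random graphs. For strong interactions they found a hysteresis interval of $H$ in which both conventions are locally stable. The picture is the same for Gumbel, Gaussian and Student shocks, up to the position of the thresholds. Gumbel shocks, whose differences are logistic, reproduce the Ising model. This raises the question whether the noise law is equally unimportant when interactions are local.

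For logistic noise the effect of local interaction is classical. On a periodic lattice the Ising model has a single phase at $H\ne0$ \cite{JS}, so hysteresis is transient and the favoured, or risk-dominant, convention takes over from every initial state. This is the mechanism behind the selection theorem of Blume \cite{B93}; see \cite{El,Yo,MS} for the speed of the takeover under local interaction. Several results suggest that the logistic form is only a convenience. Under uniform matching, a wide class of noise models selects the same convention \cite{B03}. Fast diffusion on arbitrary networks is known when the bias and the noise are large enough \cite{KY}. On the other hand, non-logistic noise is expected to break detailed balance, and it can change critical exponents in the limit of high connectivity \cite{FM}.

Away from detailed balance, two phases can coexist for an interval of fields. Toom \cite{To} proved this for noisy voting rules, and Bennett and Grinstein \cite{BG} explained its physical meaning. These rules, like the later kinetic Ising models of \cite{GL,PH}, have a preferred direction built into each update. In the Ising game all links are reciprocal, all agents are identical, and an agent sees only the sum of the neighbours' choices.

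The present paper determines exactly when this is enough to prevent permanent lock-in on periodic graphs. It contains three results.

First, any departure from linear log-odds, however small, allows a finite undirected graph to pass influence in one direction and to amplify it (Proposition~\ref{p:amp}). No assumption on the tails of the noise is made, and the noise need not be weak.

Second, at every interaction strength, persistent hysteresis occurs on some unweighted periodic graph if and only if the log-odds are not linear in the sum of the neighbours' choices (Theorem~\ref{t:main}). This characterises logistic noise.

Third, for non-logistic noise of finite variance, coexistence for an interval of biases occurs already on the triangular lattice, provided that the couplings may vary periodically (Theorem~\ref{t:tri}).

The constructions use several known ideas. Directed motion produced by unequal temperatures goes back to B\"uttiker \cite{Bu} and Landauer \cite{La}, and ratchets have recently been proposed as simulators of many-body active dynamics \cite{SLK}. That many copies of a non-Gibbs system can drive an engine is the idea of complete passivity \cite{PW}. The lattice arguments use von Neumann's multiplexing \cite{vN} and Toom's stability theorem. The main work here is to obtain such an engine from one arbitrary noise law and one coupling constant, by the choice of the graph alone.

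Section~\ref{s:model} defines the game and states the results. Section~\ref{s:amp} constructs the amplifier, for light-tailed noise in subsection~\ref{ss:light} and for heavy-tailed noise in subsection~\ref{ss:heavy}. Section~\ref{s:dyn} treats unweighted periodic graphs in subsection~\ref{ss:per} and the triangular lattice in subsection~\ref{ss:tri}. Section~\ref{s:concl} collects the conclusions.

\section{Ising model and Ising game}\label{s:model}

\subsection{Ising model}\label{ss:im}

A \emph{periodic graph} is a connected simple undirected graph with finite degrees whose vertex set is $\Z^2\times A$, with $A$ finite, and whose edge set is invariant under translations of $\Z^2$. Such a graph is amenable and quasi-transitive.

We use three standard facts about the ferromagnetic Ising model in a constant positive field. On an amenable quasi-transitive graph its Gibbs measure is unique \cite{JS}. Every spin has positive mean under this measure, by the Griffiths inequalities. When the Gibbs measure is unique, the heat-bath dynamics converges to it from every initial state \cite[Chapter IV]{Li}.

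\subsection{Ising game}

Let $F$ be the distribution function of the difference of an agent's two utility shocks, at unit noise scale. Throughout, $F$ is continuous and strictly increasing on $\mathbb R$, and $F(-x)=1-F(x)$. The log-odds function
\[
g(x)=\log\frac{F(x)}{1-F(x)}
\]
is then odd, increasing and unbounded. The noise is \emph{logistic} if $g$ is linear.

Put $h=2\beta H$ and $b=2\beta J>0$, where $J$ is the interaction strength and $\beta$ the inverse noise scale of \cite{LSS}. Each agent $v$ has a Poisson clock of rate one. Each ring carries a mark $U$ uniform on $[0,1]$, and all clocks and marks are independent. At a ring the agent chooses $s_v=+1$ if
\begin{equation}\label{rule}
U\le F\Big(h+b\sum_{u\sim v}s_u\Big),
\end{equation}
and $s_v=-1$ otherwise. We call $\sum_{u\sim v}s_u$ the \emph{field} of $v$, and write $g_k=g(bk)$.

With common clocks and marks, the process is monotone in the initial state and in $h$. Hence the laws started from all $+1$ and from all $-1$ converge to the largest and the smallest stationary law \cite[Chapter III]{Li}. Let $m^+_v(h)$ and $m^-_v(h)$ be the means of $s_v$ under these laws. By symmetry, $m_v^-(h)=-m_v^+(-h)$.

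The game has \emph{persistent hysteresis} if there are $h_0,m_*>0$ such that
\[
m_v^+(h)\ge m_*,\qquad m_v^-(h)\le -m_*\qquad\text{for all $v$ and all $|h|\le h_0$.}
\]

\begin{theorem}\label{t:main}
Fix $F$ and $b>0$.
\begin{itemize}
\item[(a)] If $g_k=kg_1$ for all integers $k\ge1$, then on every periodic graph $m_v^-(h)>0$ for all $v$ and all $h>0$.
\item[(b)] Otherwise there is a periodic graph on which the game has persistent hysteresis.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $h>0$. Since $g$ is strictly increasing, there is $h'>0$ such that $g(h+bk)\ge h'+kg_1$ for all integers $k$ with $|k|$ at most the maximal degree. The game therefore dominates the heat-bath dynamics of the Ising model with coupling $g_1/2$ and field $h'/2$ at unit temperature. The facts in subsection~\ref{ss:im} give the claim.
\end{proof}

Part (b) is proved in Section~\ref{s:amp} and subsection~\ref{ss:per}.

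\begin{corollary}
Persistent hysteresis is absent on all periodic graphs for all $b>0$ if and only if the noise is logistic. For Gaussian or Student shocks and any $b>0$, it occurs on some periodic graph.
\end{corollary}

\begin{proof}
If $g(kb)=kg(b)$ for all $k$ and $b$, then $g(x)/x$ is constant on the positive rationals, and $g$ is linear by continuity. For Gaussian shocks $g_k/k\to\infty$, and for Student shocks $g_k/k\to0$.
\end{proof}

The graphs in Theorem~\ref{t:main}(b) have large degrees. This can be avoided if links have different strengths, that is, if the argument of $F$ in \eqref{rule} is $h+\sum_{u\sim v}b_{uv}s_u$ with $b_{uv}=b_{vu}>0$. Put
\[
e_1=(1,0),\qquad e_2=(0,1),\qquad e_3=(-1,-1).
\]
The triangular lattice is $\Z^2$ with each $z$ joined to the six points $z\pm e_k$.

\begin{theorem}\label{t:tri}
Suppose that $F$ is not logistic and that $x^2F(-x)\to0$ as $x\to\infty$, which holds if the variance is finite. Then there are an integer $L$, positive symmetric $L\Z^2$-periodic couplings on the triangular lattice and $h_0>0$ such that $m_v^+(h)\ge0.9$ and $m_v^-(h)\le-0.9$ for all $v\in L\Z^2$ and $|h|\le h_0$.
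\end{theorem}

\section{Amplifiers}\label{s:amp}

In this section $h=0$ and all graphs are finite. Write $q(x)=F(-bx)$, so that an agent with strategy $s$ and field $S$ switches at rate $q(sS)$. Write also $\varphi_k=1-2q(k)$ for the mean choice at field $k$.

Consider a connected simple graph $\Gamma$ with $i\ge1$ \emph{input} and $j$ \emph{output} half-edges. One agent may own several of them. The \emph{output} of $\Gamma$ is the sum, over the output half-edges, of their owners' strategies. Let each input half-edge add $+1$ to its owner's field, and each output half-edge $-1$. We call $\Gamma$ an \emph{amplifier} if
\[
j\ge10\,i\qquad\text{and the stationary mean output exceeds }0.9\,j .
\]
In words, the output agents follow a weak input against a load ten times as strong.

\begin{proposition}\label{p:amp}
If $g_k\ne kg_1$ for some $k\ge1$, an amplifier exists.
\end{proposition}

We assume this hypothesis for the rest of the section. The proof has two cases, according to whether
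\[
\lambda=\liminf_{k\to\infty}g_k/k\in[0,\infty]
\]
is positive or zero. Both use the following two observations.

\emph{Cliques.} Take $m$ mutually adjacent agents, all joined to one more agent frozen at $+1$. Their total $S$ is a birth and death chain. It moves from $S-2$ to $S$ at rate $\frac{m-S+2}{2}\,q(-S)$ and back at rate $\frac{m+S}{2}\,q(S)$. Its stationary law is therefore
\begin{equation}\label{clique}
w_m(S)\propto\binom{m}{(m+S)/2}e^{G(S)},\qquad G(S)-G(S-2)=g_S .
\end{equation}
Since $g$ is odd,
\begin{equation}\label{reflect}
w_m(S)=e^{g_S}w_m(-S).
\end{equation}

\emph{Runs.} A \emph{run} of an agent $X$ is a maximal time interval on which its strategy is constant. During a run of sign $x$ the other agents evolve as in the system with $X$ frozen at $x$. Given the path of that frozen system, in which $X$ has field $S_u$ at time $u$, the run survives from time $0$ to time $t$ with probability
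\begin{equation}\label{run}
\exp\Big(-\int_0^tq(xS_u)\,du\Big).
\end{equation}
In a stationary process, two kinds of events that alternate occur at equal rates. We write $\Phi$ for the common rate of the switches of $X$ from $+1$ to $-1$ and from $-1$ to $+1$.

\subsection{Amplifiers: light-tailed noise}\label{ss:light}

Let $\lambda>0$. Then $g_k\ge\gamma k$ and $q(k)\le e^{-\gamma k}$ for some $\gamma>0$ and all integers $k\ge0$.

A \emph{ballast} is a nonempty disjoint union of cliques, all of whose agents are joined to one further agent, the hub. Let $Z$ be the stationary total of the ballast when the hub is frozen at $+1$. It takes both signs, and $\E Z>0$ by \eqref{reflect}. So the strictly convex function $\theta\mapsto\log\E e^{-\theta Z}$ has a unique minimiser, which is positive. We call it the \emph{parameter} of the ballast.

The parameter will act as the inverse temperature of a hub that carries many copies of the ballast. For logistic noise all ballasts have the same parameter. Under our hypothesis they do not.

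\begin{lemma}\label{l:two}
There are two ballasts whose parameters satisfy $0<\theta<\theta'<\lambda$.
\end{lemma}

\begin{proof}
Let $\theta_m$ be the parameter of a single clique of size $m$. It is the unique zero of
\[
\E[Ze^{-\theta Z}]=\sum_{S>0}S\,w_m(-S)\,e^{\theta S}\big(e^{g_S-2\theta S}-1\big).
\]
Thus $\theta_1=g_1/2$. Let $k$ be the least positive integer with $g_k\ne kg_1$. For $m=k$ and $\theta=\theta_1$, exactly one term of the sum is nonzero. Hence $\theta_k\ne\theta_1$.

Next, $\theta_m<\lambda$ for some $m$. We may assume $\lambda<\infty$. Fix $\theta\in(\lambda/2,\lambda)$. For $S=m-2y\ge0$ we have $G(m)-G(S)\ge\gamma ym/2$, so for large $m$
\[
w_m(S)e^{-\theta S}\le w_m(m)e^{-\theta m}\big(me^{2\theta-\gamma m/2}\big)^y\le w_m(m)e^{-\theta m}.
\]
Of the negative values of $Z$ keep only $-m$. By \eqref{reflect},
\[
\E[Ze^{-\theta Z}]\le m\,w_m(m)e^{-\theta m}\big(m-e^{2\theta m-g_m}\big).
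\]
This is eventually negative along a sequence on which $g_m/m\to\lambda$. For such $m$ we get $\theta_m<\theta<\lambda$.

Fix this $m$ and choose $m'\in\{1,k\}$ with $\theta_{m'}\ne\theta_m$. The function $\log\E e^{-\theta Z}$ is additive over cliques. So the parameter of $n$ cliques of size $m$ together with one of size $m'$ differs from $\theta_m$, and tends to $\theta_m$ as $n\to\infty$. This ballast, for large $n$, and the single clique of size $m$ are the required pair.
\end{proof}

\begin{lemma}\label{l:hub}
For each ballast with parameter $\theta<\lambda$ there is a constant $C$ with the following property. Let $X$ be an agent of any finite graph with half-edges, let $S$ be its field, and let $\mu_x$ be the stationary law of the other agents when $X$ is frozen at $x$. Attach $M$ copies of the ballast to $X$. As $M\to\infty$ through even values, every limit point of the stationary law of the original agents has the form $\sum_{x=\pm1}\alpha_x\,\delta_x\otimes\mu_x$, where
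\begin{equation}\label{hub}
\alpha_x\,\mu_x\big[e^{-\theta xS}\big]\le C\,\alpha_{-x}\,\mu_{-x}\big[e^{\theta xS}\big],\qquad x=\pm1 .
\end{equation}
\end{lemma}

It is essential that $C$ does not depend on the graph containing $X$.

\begin{proof}
Let $W$ be the total of all $M$ ballasts, and let $\omega$ denote the state of all agents other than $X$. With $X$ frozen at $x$, the ballasts and the original system are independent. Let $\nu_x$ be their joint stationary law and $P^x_t$ their transition kernel.

The kernel of one ballast at time $t$ is $1+O(e^{-ct})$ times its stationary law. So for $\tau=M^2$ we have, uniformly in both states,
\[
P^x_\tau(\omega,\omega')=(1+o(1))\,\nu_x(\omega').
\]
Condition the frozen system on its states $\omega,\omega'$ at times $0,\tau$. The ballasts remain independent. By the same kernel estimate there is $t_0$, depending only on the ballast, such that for $t\in[t_0,\tau-t_0]$ the total of each ballast, multiplied by $x$, has conditional mean at least $\E Z/2$. By Hoeffding's inequality, $xW_t\ge M\E Z/4$ except with exponentially small conditional probability. Since $S$ is bounded and $q$ decays exponentially,
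\[
\E\Big[\int_0^\tau q\big(x(W_t+S_t)\big)dt\;\Big|\;\omega,\omega'\Big]\le2t_0+o(1).
\]
Let $Q^x(\omega,\omega')$ be the probability, in the full system started from $(x,\omega)$, that $X$ does not switch before time $\tau$ and the other agents are then in state $\omega'$. By \eqref{run} and Jensen's inequality, for large $M$,
\begin{equation}\label{killed}
c_0\,\nu_x(\omega')\le Q^x(\omega,\omega')\le2\,\nu_x(\omega'),\qquad c_0=\tfrac12e^{-2t_0}.
\end{equation}

Now run the full system in stationarity. Put $\alpha_x=\Pb(X=x)$ and $\kappa_x=\nu_x[q(x(W+S))]$. By \eqref{killed}, runs of sign $x$ longer than $\tau$ end at a rate between $c_0\alpha_x\kappa_x$ and $2\alpha_x\kappa_x$. Summing \eqref{killed} over $\omega'$ shows that they begin at a rate between $c_0\Phi$ and $\Phi$. The two rates are equal, so
\begin{equation}\label{flux}
c_0\,\alpha_x\kappa_x\le\Phi\le\frac2{c_0}\,\alpha_x\kappa_x,\qquad x=\pm1 .
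\end{equation}

To evaluate $\kappa_x$, put $\rho=\E e^{-\theta Z}<1$ and tilt the law of $Z$ by $e^{-\theta Z}/\rho$. The tilted law has mean zero and span two. If $\tilde p_M$ is its $M$-fold convolution, then
\[
\kappa_x=\rho^M\sum_{l\ {\rm even}}\tilde p_M(l)\,e^{\theta l}\,\mu_x[q(l+xS)].
\]
By the local limit theorem, $\sqrt M\,\tilde p_M(l)$ is uniformly bounded and tends to the same $c_1>0$ for each even $l$. The series $\sum_{k\in\Z}e^{\theta k}q(k)$ converges because $0<\theta<\lambda$. The parity of $S$ is constant, so dominated convergence gives
\[
\sqrt M\rho^{-M}\kappa_x\to c_1\,\mu_x\big[e^{-\theta xS}\big]\sum_{k\equiv S\ ({\rm mod}\ 2)}e^{\theta k}q(k).
\]
The last sum does not depend on $x$. With \eqref{flux}, this proves \eqref{hub} with $C=2/c_0^2$.

It also shows that $\Phi\to0$. In the balance equations for the original agents, switches of $X$ contribute $O(\Phi)$. Every limit point is therefore stationary for the dynamics with $X$ frozen, and so has the stated form.
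\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:amp} for $\lambda>0$]
Take the ballasts of Lemma~\ref{l:two}, with constants $C,C'$ from Lemma~\ref{l:hub}. Choose $i\ge1$ with $4Ce^{-2\theta i}\le0.01$, and put $j=10i$. The graph consists of:
\begin{itemize}
\item a hub $X$ with the $i$ input half-edges and $M$ ballasts of parameter $\theta$;
\item a hub $Y$ with the $j$ output half-edges and $M'$ ballasts of parameter $\theta'$;
\item $n$ connectors, each adjacent to $X$ and $Y$ only.
\end{itemize}
When the hubs are frozen at $x,y$, the connectors are independent with stationary mean $\varphi_2(x+y)/2$. For one connector $s$, both $\E e^{-txs}$ and $\E e^{-tys}$ equal $\cosh t$ if $x\ne y$. If $x=y$ they equal $\varrho(t)\cosh t$, where
\[
\varrho(t)=1-\varphi_2\tanh t .
\]
Since $0<\varrho(\theta')<\varrho(\theta)<1$, we can choose $n$ with
\[
C'e^{2\theta'j}\big(\varrho(\theta')/\varrho(\theta)\big)^n\le0.01 .
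\]

Freeze $X$ at $x$, and let $\mu_x$ be the stationary law of all other agents. Apply Lemma~\ref{l:hub} to $Y$. Any limit point $\alpha$ of $\mu_x(Y\ne x)$ as $M'\to\infty$ satisfies
\[
\alpha\le C'e^{2\theta'j}\varrho(\theta')^n\le0.01\,\varrho(\theta)^n .
\]
Along the same subsequence, the field $S$ that $X$ receives from the connectors and the input satisfies
\[
\frac{\mu_x[e^{-\theta xS}]}{e^{-\theta xi}\,(\varrho(\theta)\cosh\theta)^n}\to1-\alpha+\alpha\varrho(\theta)^{-n}\in[1,1.01].
\]
Fix $M'$ so large that, for both $x$, this ratio lies in $[\frac12,2]$ and $\mu_x(Y\ne x)\le0.02$.

Now apply Lemma~\ref{l:hub} to $X$. In any limit $M\to\infty$ we get $\Pb(X=-1)\le4Ce^{-2\theta i}\le0.01$, and hence $\Pb(Y=-1)\le0.03$. For large even $M$ the mean output $j\,\E Y$ exceeds $0.9j$.
\end{proof}

\subsection{Amplifiers: heavy-tailed noise}\label{ss:heavy}

Let $\lambda=0$. A large hub now switches mainly because of its own rare shocks. We surround it with agents that confirm a switch towards the input and usually undo a switch away from it.

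Given two agents $X,Y$, a \emph{pair} consists of adjacent agents $u,u'$, both joined to $X$, with $u$ also joined to $Y$. When $X=+1$ and $Y=-1$ are frozen, the stationary means satisfy
\[
\E s_u=\varphi_1\E s_{u'},\qquad \E s_{u'}=\varphi_2(1+\E s_u)/2 .
\]
So $a=\E s_u$ is positive: the pair pulls $Y$ towards $X$. Let $f\ge a$ be the stationary mean of $s_u+s_{u'}$ when $X=Y=+1$ are frozen, and put $\varepsilon=a/20$.

A \emph{unit} of size $k$ attached to a hub $X$ consists of:
\begin{itemize}
\item $i'=\lfloor\varepsilon k\rfloor$ input half-edges at $X$;
\item an agent $Y$ with $10i'$ output half-edges, and $k$ pairs between $X$ and $Y$;
\item a clique of $m=\lfloor fk\rfloor$ agents, all joined to $X$.
\end{itemize}
Let $B$ be the total of the pairs and $D$ that of the clique. The unit contributes $Z=i'+B+D$ to the field of $X$. The next lemma says that $B$ follows $X$ in bounded time, while $D$ ignores short excursions of $X$.

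\begin{lemma}\label{l:unit}
For every $\eta>0$ there is $t_1$ such that, for every $t_2$, the following hold for all large $k$.
\begin{itemize}
\item[(i)] If $X$ is frozen at $x$, then from any initial state and for all $t\ge t_1$, we have $\Pb(Y_t\ne x)\le\eta$ and $|\E B_t-xfk|\le\eta k$.
\item[(ii)] If $D_0$ has law $w_m$ and $X$ follows a prescribed path equal to $+1$ after time $t_2$, then $\E D_t\ge(f-\eta)k$ for all $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $x=+1$. The other case is the mirror image, except that the output half-edges then help. The pairs dominate $k$ independent pairs started from $(-1,-1)$ with $Y$ frozen at $-1$. After some time $t'$ independent of $k$, these have $\E s_u\ge3a/4$. As $10i'\le ak/2$, the field of $Y$ exceeds $ak/8$ with probability $1-o(1)$, uniformly in $t\ge t'$. Hence
\[
\Pb(Y_t=-1)\le e^{-(t-t')}+o(1).
\]
On an interval $[t-t'',t]$ with $t-t''\ge t'$, a given pair evolves as if $Y$ were frozen at $+1$, unless $u$ revises while $Y=-1$. That event has probability at most $e^{-(t-t''-t')}+t''o(1)$. Choose $t''$ so that one pair with $X=Y=+1$ is close to stationarity after time $t''$. Then choose $t_1$, and finally $k$, large.

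(ii) Let $N=(m-D)/2$ count the clique agents playing $-1$. Fix $\delta\in(0,1/16)$ and put $l=\lfloor\delta m\rfloor$. By \eqref{clique},
\[
w_m(S)\le2^m\exp(-l\,g_{\lfloor m/2\rfloor})\qquad\text{for }0\le S\le(1-2\delta)m .
\]
Since $g_{\lfloor m/2\rfloor}\to\infty$ and $\delta$ is arbitrary, this and \eqref{reflect} show that $N/m\to0$ in probability under $w_m$.

While $N\le m/8$, all fields in the clique are at least $m/2$, whatever $X$ does. So $N$ increases at rate at most $m\zeta$, where $\zeta=q(m/2)\to0$, and decreases at rate at least $N/2$. In particular, $N\le l$ throughout $[0,t_2]$ with probability $1-o(1)$.

By the gambler's ruin formula, the probability of then reaching $2l$ before $0$ is at most
\[
\sum_{y<l}r_y\Big/\sum_{y<2l}r_y,\qquad r_y=\frac{y!}{(2m\zeta)^y}.
\]
The sequence $r_y$ is log-convex, and for large $m$ we have $r_l\ge r_0$ and $r_{2l-1}\ge2^{l-1}r_l$. So the ratio is at most $l\,2^{1-l}\to0$. Once $N$ has hit $0$ after time $t_2$, the clique dominates a stationary one. Therefore $\sup_t\E N_t\le2\delta m+o(m)$, and a small $\delta$ gives the claim.
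\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:amp} for $\lambda=0$]
Apply Lemma~\ref{l:unit} with $\eta=\varepsilon/10$ and $t_2=t_1+5$. Fix a large $k$ with $i'\ge0.9\varepsilon k$, and put $\delta=\varepsilon k/10$. Let $\mu_x$ be the stationary law of one unit with $X$ frozen at $x$, and let $z_x=\mu_x[Z]$. The lemma gives three facts.
\begin{itemize}
\item[(A)] $z_-\le\varepsilon k-2(f-\eta)k<0$, and $z_+-|z_-|\ge2i'-3\eta k\ge5\delta$.
\item[(B)] With $X$ frozen at $+1$, from any state, $\E Z_t\ge i'-\eta k\ge5\delta$ for $t\ge t_1$. Here we use only $D\ge-fk$.
\item[(C)] Start from $\mu_+$, and let $X=-1$ up to some time $u\le t_2$ and $X=+1$ afterwards. Then $\E Z_t\ge i'-2\eta k\ge5\delta$ for all $t\ge0$. Here $\E B_t\ge-(f+\eta)k$, because the law of the unit always dominates $\mu_-$.
\end{itemize}
Let $K=\max|Z|$. Choose $T\ge t_2$ so that after time $T$ with $X$ frozen at $x$, the law of a unit is within $\delta/(2K)$ of $\mu_x$ in total variation.

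The amplifier is $X$ with $n$ units attached. From now on only $n$ varies. Let $W$ be the field of $X$. For a given initial state and a prescribed path of $X$ the units are independent. So Hoeffding's inequality gives, for some $c>0$ and large $n$,
\[
\Pb(|W_t-\E W_t|>\delta n)\le e^{-cn}.
\]
In particular, $\E W_t\ge2\delta n$ implies $\E q(W_t)\le\zeta_n$, where $\zeta_n=q(\delta n)+e^{-cn}\to0$.

By (B), \eqref{run} and Jensen's inequality, a plus run of $X$ started from any state lasts longer than $t$ with probability at least
\begin{equation}\label{plus}
\exp(-t_1-\zeta_nt).
\end{equation}
The mean length of plus runs thus tends to infinity, so $\Phi\to0$.

Consider the stationary process. Put $\alpha=\Pb(X=-1)$ and $q_*=q(n(z_+-2\delta))$. Call a run \emph{long} if it is longer than $T$. An \emph{upward passage} is the end of a long minus run such that the next long run is a plus run. A \emph{downward passage} is defined symmetrically. The two alternate, so their rates are equal.

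\emph{Upward passages.} The probability that $X=-1$ throughout $[-T,0]$ is at least $\alpha-T\Phi$. On this event, apart from a set of probability $e^{-cn}$, (A) gives
\[
-W_0\le n(|z_-|+2\delta)\le n(z_+-2\delta).
\]
So long minus runs end at rate at least $(\alpha-o(1))q_*$. By \eqref{plus}, upward passages have rate at least $(\alpha e^{-t_1}-o(1))\,q_*$.

\emph{Downward passages.} Suppose that a long plus run ends at time $0$ with the units in state $\omega$. This is not a downward passage if the next revision of $X$ occurs by time $t_2$, selects $+1$, and starts a long run. Let $\psi(\omega)$ be the probability that this fails. The rate of downward passages is at most
\[
\E\big[{\bf1}\{X=+1\text{ on }[-T,0]\}\,q(W_0)\,\psi(\omega_0)\big]\le q_*\,\E'\psi(\omega_0)+e^{-cn},
\]
where under $\E'$ the hub is frozen at $+1$ on $[-T,0]$.

To bound $\E'\psi$, condition on the state at time $-T$ and on the time $u\le t_2$ of the first revision after $0$. Along the path of $X$ in (C), the units are independent and $\E Z_t\ge4\delta$ for all $t\ge0$. So this revision selects $-1$ with probability at most $\zeta_n$. The probability that it selects $+1$ and $X$ switches again within time $T$ is at most $T\zeta_n$. Hence
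\[
\E'\psi\le e^{-t_2}+(1+T)\zeta_n .
\]

Comparing the two rates gives
\[
\alpha e^{-t_1}\le e^{-t_2}+e^{-cn}/q_*+o(1).
\]
Since $\lambda=0$ and $g$ is increasing, there is a sequence of $n$ along which $q_*\ge q(Kn)=e^{-o(n)}$. Along it, $\alpha\le e^{-5}+o(1)$. By Lemma~\ref{l:unit}(i), each agent $Y$ plays $-1$ with stationary probability at most $\alpha+T\Phi+\eta$, which is eventually below $0.05$. The graph has $i=ni'$ inputs and $j=10i$ outputs, so it is an amplifier.
\end{proof}

\section{Dynamics}\label{s:dyn}

In both constructions below, a site $z\in\Z^2$ is made to follow the majority of the sites $z+e_1,z+e_2,z+e_3$. We first isolate the stability property of this rule. It rests on two known results.

\emph{Toom's theorem} (\cite{To}; see \cite[Theorem 2 and Proposition 3]{SST}). Let $A_1,A_2,A_3\subset\Z^2$ be nonempty finite sets whose convex hulls have no common point. Let $y(z,0)=1$ and
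\[
y(z,m+1)=\xi'(z,m+1)\,\max_k\min_{w\in A_k}y(z+w,m),
\]
where the $\xi'$ are independent Bernoulli variables with mean $p$. Then $\inf_{z,m}\Pb(y(z,m)=1)\to1$ as $p\to1$.

\emph{Domination by product measures} \cite{LScS}. Fix $p<1$ and a finite range of dependence. A $\{0,1\}$-valued field on $\Z^3$ with this range dominates independent Bernoulli variables with mean $p$, provided that all its means are close enough to $1$.

\begin{lemma}\label{l:toom}
For every integer $R\ge1$ and every $\eta>0$ there is $\epsilon>0$ with the following property. Let $\chi(z,n)$ and $\xi(z,n)$ be $\{0,1\}$-valued random variables such that:
\begin{itemize}
\item $\chi(z,n)=1$ for $n\le0$;
\item $\chi(z,n+1)=1$ whenever $\xi(z,n+1)=1$ and, for at least two values of $k$, $\chi(z+e_k,n')=1$ for all $n-R<n'\le n$;
\item $\xi$ has range of dependence at most $R+1$, and $\Pb(\xi(z,n)=0)\le\epsilon$.
\end{itemize}
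Then $\Pb(\chi(z,n)=0)\le\eta$ for all $z,n$.
\end{lemma}

\begin{proof}
Let $A_k$ be the set of sums of between $1$ and $R$ vectors from $\{e_l:l\ne k\}$. Let $\ell_k$ be the linear form equal to $1$ on these two vectors. Then $\ell_k\ge1$ on $A_k$, while $\ell_1+\ell_2+\ell_3=0$. So the convex hulls of the $A_k$ have no common point.

Let $\bar\chi(z,m)$ be the minimum of $\chi(z,n)$ over $(m-1)R<n\le mR$. Let $\xi'(z,m)$ be the minimum of $\xi(z+w,n)$ over the same $n$ and $\|w\|_\infty\le R$. Suppose that $\xi'(z,m+1)=1$ and that $\bar\chi(\cdot,m)=1$ on $z+A_k$. By induction on $d=1,\dots,R$, we have $\chi(z+w,mR+d)=1$ whenever $w$ is a sum of between $0$ and $R-d$ vectors from $\{e_l:l\ne k\}$. Taking $w=0$ gives $\bar\chi(z,m+1)=1$.

So $\bar\chi$ dominates Toom's automaton driven by $\xi'$. This field has a range of dependence bounded in terms of $R$, and its means tend to $1$ as $\epsilon\to0$. The two quoted results finish the proof.
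\end{proof}

By monotonicity and symmetry, it suffices in both theorems to treat $h=-h_0$ and the process started from all $+1$. We let all agents play $+1$ at negative times. Clocks and marks are defined at all real times, but before time $0$ only the comparison processes use them.

\subsection{Dynamics on unweighted periodic graphs}\label{ss:per}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
\emph{The graph.} Let $\Gamma$ be an amplifier, and let $r>j$ be a large integer. At each $z\in\Z^2$ place a set $V_z=\{z\}\times\Z_r$ of \emph{core} agents. For each $z$, each $k\in\{1,2,3\}$ and each $(x,y)\in\Z_r^2$, add a copy of $\Gamma$. Join its $l$-th input half-edge to $(z+e_k,x+l)$, and its $l$-th output half-edge to $(z,y+l)$.

The result is a periodic graph. A core agent lies on $3ri$ input edges. For each $k$ it also lies on $rj$ output edges, which belong to distinct copies, with $r$ edges for each value of $l$.

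\emph{The constants.} Let $m_0$ be the least stationary mean of an agent of $\Gamma$ when $h=0$ and all half-edges contribute $+1$. To see that $m_0>0$, couple this system monotonically with its mirror image, in which they contribute $-1$. As $F$ is strictly increasing, a disagreement can arise at the owner of a half-edge and travel to any agent. So the two means of each agent, which are opposite, differ.

By continuity in $h$ and convergence to stationarity, there are $h_0,T_0>0$ such that the following hold in $\Gamma$ at $h=-h_0$, from the all-minus state, at all times after $T_0$.
\begin{itemize}
\item With inputs $+1$ and outputs $-1$, the mean output is at least $0.9j$.
\item With all half-edges $+1$, every agent has mean at least $m_0/2$.
\end{itemize}
Put $\delta=1/50$. For an integer $T\ge2T_0$ put
\[
R=T/\delta,\qquad\eta=\frac{m_0}{100R(i+j)} .
\]
Fix $T$ so large that $e^{-T/2}<\eta/2$. None of these constants depends on $r$. Let $\chi(z,n)=1$ if at most $\eta r$ agents of $V_z$ play $-1$ at some time in $[(n-1)\delta,n\delta]$.

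\emph{The error variables.} Fix $n\ge0$ and $t=n\delta$. For each copy of $\Gamma$ define a reference process on $[t-T,t+\delta]$, using the clocks and marks of that copy. It starts from all $-1$ and has outputs $-1$. Its inputs are $+1$ until time $t$ and $-1$ afterwards. On $[t-T/2,t+\delta]$ its mean output is at least $0.9j-2\delta j=0.86j$.

The $k$-th \emph{reference signal} of a core agent is the sum of the reference strategies across its $rj$ output edges of direction $k$. At any time in $[t-T/2,t+\delta]$ this is a sum of $rj$ independent signs with total mean at least $0.86rj$. It is independent of the clocks of the core agents.

Call a core agent \emph{faulty} if one of the following occurs:
\begin{itemize}
\item its clock does not ring in $[t-T/2,t]$;
\item at one of its rings in $[t-T/2,t+\delta]$, a reference signal is below $0.8rj$ or the mark exceeds $F(0.2brj-h_0)$.
\end{itemize}
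Let $\xi(z,n+1)=1$ if at most $\eta r$ agents of $V_z$ are faulty.

Faults of the first kind are independent and have probability below $\eta/2$. A fault of the second kind has probability $o(1)$ as $r\to\infty$. By the law of large numbers and Markov's inequality, $\Pb(\xi(z,n+1)=0)\to0$. This variable depends only on the clocks and marks in $[t-T,t+\delta]$ of $V_z$ and of the copies whose outputs go to $V_z$. So $\xi$ has the required range of dependence.

\emph{The majority rule.} Suppose that $\chi(z+e_k,n')=1$ for $n-R<n'\le n$. Then at most $R\eta r$ agents of $V_{z+e_k}$ play $-1$ during $[t-T,t]$. A copy with no input attached to one of them dominates its reference process on $[t-T,t+\delta]$. The remaining copies account for at most $iR\eta\,rj$ of the output edges of direction $k$ at any agent of $V_z$. So the true sum across these edges is at least the reference signal minus $2iR\eta\,rj$, and $2iR\eta\le0.05$.

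If this holds for two values of $k$, then at each of its rings in $[t-T/2,t+\delta]$ an agent of $V_z$ that is not faulty has field at least
\[
2\cdot0.75\,rj-rj-3ri\ge0.2\,rj .
\]
It chooses $+1$ at all these rings, and so plays $+1$ throughout $[t,t+\delta]$. Lemma~\ref{l:toom} therefore applies for large $r$, and gives $\Pb(\chi(z,n)=0)\le\eta$ for all $z,n$.

\emph{The means.} Rotating all the sets $V_z$ simultaneously is a symmetry of the graph. Hence a given core agent plays $-1$ during a given step with probability at most $2\eta$. Its mean is always at least $1-4\eta\ge m_0/4$.

Now take any time $t$ and any copy of $\Gamma$. The $i+j$ core agents attached to it all play $+1$ throughout $[t-T,t]$, except with probability at most $2\eta(R+1)(i+j)\le m_0/25$. When they do, the copy dominates the process with all half-edges $+1$ started from all $-1$ at time $t-T$. So each of its agents has mean at least $m_0/2-2m_0/25\ge m_0/4$. The theorem follows with $m_*=m_0/4$.
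\end{proof}

The bound on the means holds at every time. By monotonicity it survives if each agent has its own time-dependent bias with values in $[-h_0,h_0]$.

\subsection{Dynamics on the triangular lattice}\label{ss:tri}

With unequal couplings a single path can replace the amplifier. Its couplings grow in a sawtooth pattern, and yet the boundary between the two conventions drifts towards the strong end.

\begin{proof}[Proof of Theorem~\ref{t:tri}]
\emph{The couplings.} Since $g$ is not linear, there are $x,y>0$ with $g(x)/x>g(y)/y$. Choose positive integers $n_1,n_2$ with
\[
g(y)/g(x)<n_1/n_2<y/x .
\]
Let $(d_l)_{l\in\Z}$ be periodic, with a period consisting of $n_1$ terms $x$ and $n_2$ terms $-y$. Its mean is negative; call it $-\sigma$. For a sufficiently small $h_0>0$,
\begin{equation}\label{drift}
\sum_{\rm period}g(d_l-2h_0)>0 .
\end{equation}

Let $L$ be a large multiple of the period, and call the agents of $L\Z^2$ \emph{gates}. The $k$-th \emph{wire} into the gate $Lz$ is the path $u_l=L(z+e_k)-le_k$, $0\le l\le L$. Different wires have disjoint interiors. Give the edge $u_{l-1}u_l$ the coupling $b_l$, where
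\[
b_1=\sigma L/10,\qquad b_{l+1}=b_l-d_l .
\]
Thus $b_l=\sigma(L/10+l)+O(1)$. Give every other edge the coupling $h_0/4$.

Let $h=-h_0$, and call a mark \emph{exceptional} if it exceeds $F(\sigma L/10)$. For large $L$:
\begin{itemize}
\item if $u_{l-1}$ plays $+1$, an interior agent $u_l$ chooses $+1$ whenever its mark is at most $F(d_l-2h_0)$;
\item if both $u_{l-1}$ and $u_{l+1}$ play $+1$, it chooses $+1$ unless its mark is exceptional;
\item if the agents $u_{L-1}$ of two incoming wires play $+1$, the gate chooses $+1$ unless its mark is exceptional, because $b_L-3b_1-h_0\ge\sigma L/10$.
\end{itemize}

\emph{The reference wire.} Freeze $u_0$ at $+1$ and $u_L$ at $-1$, and start the interior from all $-1$. At a ring, let $u_l$ choose $-1$ if $u_{l-1}$ plays $-1$, and $+1$ if both its neighbours on the wire play $+1$. In the remaining case let it choose $+1$ exactly when its mark is at most $F(d_l-2h_0)$. The true wire dominates this process as long as its source $u_0$ plays $+1$ and no mark is exceptional.

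The reference state is always a block of $+1$ followed by a block of $-1$. The number $N$ of interior agents playing $-1$ is a birth and death chain. It decreases at rate $F(d_{-N}-2h_0)$ if $N\ge1$, and increases at rate $1-F(d_{-N-1}-2h_0)$ if $N\le L-2$. Dropping the last restriction can only increase $N$, and gives a chain whose rates do not depend on $L$.

By \eqref{drift}, the product of the downward rates over a period exceeds that of the upward rates. So this chain is positive recurrent, and its times to descend by successive periods are independent and identically distributed with finite mean. Hence there is an integer $C$ such that it hits $0$ by time $CL$ with probability tending to $1$. After hitting $0$ it is stochastically below its stationary law, so the laws of $N_{CL}$ are tight as $L\to\infty$.

Two independent such chains form a positive recurrent chain, which spends infinite time at $(0,0)$. Therefore, with probability tending to $1$, the clock of the gate rings before time $T=(C+1)L$ at a moment when two given reference wires both have $N=0$.

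\emph{The majority rule.} Use steps of length $L/2$, and put $R=2C+2$. Let $\chi(z,n)=1$ if the gate $Lz$ plays $+1$ throughout $[(n-1)L/2,nL/2]$. For $t=nL/2$, let $\xi(z,n+1)=1$ if the following hold for this gate and the interiors of its three incoming wires.
\begin{enumerate}
\item No mark in $[t-T,t+L/2]$ is exceptional.
\item For any two of the reference wires started at time $t-T$, the clock of the gate rings before $t$ at a moment when both have $N=0$.
\item In no wire do the clocks of $u_1,\dots,u_{L-1}$ ring in this order during $[t,t+L/2]$.
\end{enumerate}
The first condition fails with probability $O(L^2)F(-\sigma L/10)\to0$. The second was treated above. The third fails with probability at most $3\,\Pb({\rm Poisson}(L/2)\ge L-1)\to0$. The range of dependence of $\xi$ is at most $R+1$.

Suppose that $\xi(z,n+1)=1$ and that the sources of two incoming wires play $+1$ throughout $[t-T,t]$. After the ring in condition 2, both wires and the gate play $+1$. By condition 1 they do so until time $t$. After that the gate can switch only if a $-1$ travels from a source along the whole of one of these two wires. Condition 3 excludes this until time $t+L/2$. So $\chi(z,n+1)=1$.

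As $R$ does not depend on $L$, Lemma~\ref{l:toom} with $\eta=0.05$ completes the proof.
\end{proof}

\section{Conclusions}\label{s:concl}

For noise with a continuous, strictly increasing, symmetric distribution function, the following has been proved.
\begin{itemize}
\item At any fixed interaction strength, the Ising game has persistent hysteresis on some unweighted two-dimensional periodic graph exactly when its log-odds at zero bias are not linear in the sum of the neighbours' choices.
\item Logistic noise is thus the only noise for which the favoured convention prevails on all such graphs at all interaction strengths. Gaussian and Student shocks, which behave like Gumbel ones in the mean-field analysis of \cite{LSS}, allow permanent lock-in at every interaction strength.
\item For non-logistic noise with $x^2F(-x)\to0$, two stationary states coexist for an interval of biases on the triangular lattice with suitable periodic couplings.
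\end{itemize}
The graphs and couplings are chosen to suit the noise, and the width of the hysteresis interval has not been estimated. Nothing is claimed for the homogeneous square lattice, or for the reduced Ising game of \cite{LSS}, in which fields are divided by the degree.

\end{document}
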